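# Semiparametric regression of mean residual life when a transplant may still come

Claude

*Autonomous unpublished manuscript*

**Abstract.** The life expectancy of a patient on a waiting list includes the prospect of a later transplant. Zhao, Ma, Lin and Li (2023) state an index model for the expected residual life given current transplant status, but analyze the residual life that would apply if no later transplant occurred. We study the model for the expectation itself. In this model transplant times are not ancillary, and the existing estimating equations can be biased. For life restricted to a finite horizon, we derive the efficient score in closed form and construct efficient estimators of the index and of weighted averages of the transplant gain. We assume continuous covariates, a known index dimension, smooth mean residual life functions, and known boundedness and positivity constants. No model, smoothness or convergence rate is needed for the transplant rate, the censoring law or the covariate density. For unrestricted life with limited follow-up there is a dichotomy. Where patients with equal indices have different transplant rates, waiting-list data identify the relative gain in full life expectancy, given the index. If the transplant rate is a smooth function of time and the index, that gain is unidentified and the waiting list adds no semiparametric information about the index.

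**Keywords:** mean residual life; kidney transplant; internal covariate; semiparametric efficiency.

## 1. Introduction

A candidate for a kidney may die while waiting, or may receive an organ and live under a different risk. Both outcomes are common: 22,183 of the 43,140 candidates analyzed by Zhao, Ma, Lin and Li (2023), hereafter ZMLL, were transplanted. A waiting patient's life expectancy therefore depends on access to transplantation as well as on health.

ZMLL propose that the expected residual life, given the covariates and the transplant history so far, depends on the covariates through a few linear indices. They leave the transplant time unmodeled. Their equation (2) evaluates the expectation from the waiting-list death hazard alone. As their discussion notes, the result describes a patient who will never be transplanted, so their theory concerns an index model for hazards. We ask what happens when the index restriction is placed on the actual expectation. What is the information bound, and can it be reached with the transplant time still unmodeled?

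Regression for mean residual life goes back to Oakes and Dasu (1990). Chen and Cheng (2005) and Sun and Zhang (2009) treated censored data, and Müller and Zhang (2005) used covariate histories. Jewell and Nielsen (1993) gave a consistency condition for predictions from an evolving marker. Related identities underlie temporal-difference estimation (Ueno et al., 2011; Maystre and Russo, 2022). Van Geloven et al. (2020) distinguished prediction under current care from prediction without treatment. Martinussen, Knudsen and Rytgaard (2026) and Zhao, Ying and Xu (2026) studied interventions on treatment timing, which is a different target from ours.

Our model is a continuum of conditional moment restrictions with unknown functions. For a finite-dimensional parameter, consistent estimates of the optimal instruments give efficiency (Newey, 1990). With unknown functions, Ai and Chen (2003) impose smoothness and rate conditions on the conditional expectations. Ai and Chen (2012) give a variational bound for finitely many sequential restrictions. Hirshberg and Wager (2021) avoid smoothness conditions on the weights by balancing the observed regressors. Here the transplant events enter both the regressors and the errors, so weights fitted to the whole sample would not be independent of the errors.

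We obtain three results, which to our knowledge are new. The first two concern life restricted to a finite horizon, under Conditions C1–C4 of the Supplement.

1. We find the efficient score explicitly. It uses the transplant events and is, in general, nonlocal in time.
2. We attain the bound for the index and for average gains. The transplant rate may be any measurable function within known positive bounds. For a single index, the hazards implied by the two mean residual life functions need only Lipschitz second derivatives. The estimator balances its weights one patient at a time, an idea used by Deshpande et al. (2018) in finite-dimensional linear models.
3. Without complete follow-up, we determine exactly where the relative gain is identified given the index. We also compute the information, both when access varies within almost every index level and when it is a smooth function of time and the index.

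Section 2 sets out the model, and Section 3 gives the score and the estimator. Section 4 has two examples, and Section 5 discusses limitations. The Supplement contains the conditions, theorems and proofs.

## 2. Regression of the actual mean residual life

Let $T$ and $W$ be the times from listing to death and to transplant, with $W=\infty$ if no transplant occurs. Let $X\in\mathbb R^p$ be the baseline covariates. Given $X=x$, a waiting patient has death hazard $\lambda_N(t,x)$ and transplant rate $a(t,x)$. After a transplant at $w$, the death hazard is $\lambda_T(t,w,x)$. Time is always measured from listing, since resetting the clock at $w$ only relabels the arguments.

The censoring time $C$ is independent of $(T,W)$ given $X$. We observe $n$ independent and identically distributed patients, each until $T\wedge C\wedge\tau$. Except in Section S4, we secure complete follow-up by restricting life to the horizon $\tau<\infty$. Define

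$$
\begin{aligned}
m_N(t,x)&=E(T\wedge\tau-t\mid T>t,\ W>t,\ X=x),\\
m_T(t,w,x)&=E(T\wedge\tau-t\mid T>t,\ W=w,\ X=x),\qquad w\le t.
\end{aligned}\tag{1}
$$

As in ZMLL, $\beta$ is a $p\times d$ matrix, $d<p$, with upper block $I_d$ and unknown lower block $\beta_l$. Write $v=\beta^{\mathsf T}x=x_u+\beta_l^{\mathsf T}x_l$ and $V=\beta^{\mathsf T}X$. An *index function* depends on $x$ only through $v$. **The model states that $m_N$ and $m_T$ are index functions.**

The gain from a transplant now over remaining on the list is $\gamma(t,x)=m_T(t,t,x)-m_N(t,x)$. The relative gain is $\rho=\gamma/m_N$. Let $\mu=(1+\partial_tm_N)/m_N$ be the hazard that the usual inversion formula assigns to $m_N$. The backward equation gives (Proposition 1)

$$
\lambda_N=\mu+a\rho, \tag{2}
$$

$$
m_N(t,x)=\int_t^\tau e^{-\int_t^r\mu(z,x)dz}\,dr,\qquad
m_T(t,w,x)=\int_t^\tau e^{-\int_t^r\lambda_T(z,w,x)dz}\,dr. \tag{3}
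$$

Thus the model restricts $\mu$ and $\lambda_T$, whereas the hazard model of ZMLL restricts $\lambda_N$ and $\lambda_T$. Their formula for $m_N$ equals (1) exactly when $a\rho=0$ almost everywhere. Under our model, theirs holds with the same $\beta$ exactly when $a\rho$ is an index function.

Our model holds whenever all three rates are index functions. It also holds when, among patients with equal indices, higher mortality is offset by faster transplantation as in (2).

Let $Y_N$ and $Y_T$ indicate being at risk before and after transplant. The estimating functions of ZMLL multiply an index weight $k$ by $X_l$, centered within risk sets, at each death. By (2), their mean at the true $\beta$ is

$$
E\int_0^\tau Y_N(t)\,\rho(t,X)\,k(t,V)\otimes
\operatorname{cov}\{X_l,a(t,X)\mid V,Y_N(t)=1\}\,dt, \tag{4}
$$

which need not vanish.

## 3. An efficient score and an estimator attaining it

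A *pair* is a function $g=(g_N(t,x),g_T(t,w,x))$, with $0\le w\le t\le\tau$ and $x$ in the covariate support $\mathcal X$. Products and ratios of pairs are componentwise. Let $\mathbb L$ be the space of Lebesgue square-integrable pairs, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Let $|g|_x$ be the corresponding norm with $x$ held fixed. A star on an operator denotes its Lebesgue adjoint.

Put $\theta=(\mu,\lambda_T)$. Substituting a bounded pair $f$ for $\theta$ in (3) defines $\rho_f$ and $\gamma_f$. The derivative of $\rho_f$ in direction $g$ is $\dot\rho_fg=(1+\rho_f)Kg$, where $Kg=K_Ng_N-K_Tg_T$ and, suppressing $x$ and $f$,

$$
K_Ng_N(t)=\int_t^\tau e^{-\int_t^r dz/m_N(z)}g_N(r)\,dr,\qquad
K_Tg_T(t)=\int_t^\tau e^{-\int_t^r dz/m_T(z,t)}g_T(r,t)\,dr. \tag{5}
$$

Let $N_N$, $N_W$ and $N_T$ count observed waiting-list deaths, transplants and post-transplant deaths. For a pair of weights $\psi$, define

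$$
U(\psi,f)=\int\psi_N(dN_N-\rho_f\,dN_W-Y_Nf_N\,dt)+\int\psi_T(dN_T-Y_Tf_T\,dt). \tag{6}
$$

By (2), $EU(\psi,\theta)=0$ for every $\psi$. The variance rates of the two residuals form the pair $\sigma^2=(\lambda_N+a\rho^2,\lambda_T)$.

### 3.1. The efficient score

Define the pair $y$ by $y_N(t,x)=P\{Y_N(t)=1\mid X=x\}$ and $y_T(t,w,x)\,dw=P\{Y_T(t)=1,W\in dw\mid X=x\}$. Fix $v$. Put $\alpha=E(y/\sigma^2\mid V=v)$, and write $\bar F=E(yF/\sigma^2\mid V=v)/\alpha$ for weighted means in either state. Set

$$
S=\big((\partial_v\mu+a\,\partial_v\rho)\otimes x_l,\ \ \partial_v\lambda_T\otimes x_l\big),\qquad c=a(1+\rho).
$$

Variation in access among waiting patients with index $v$ is summarized by

$$
\delta^2=E\{y_N(c-\bar c)^2/\sigma_N^2\mid V=v\},\qquad
c^\circ=(c-\bar c)/\delta,\qquad
q=E(y_Nc^\circ S_N/\sigma_N^2\mid V=v),
$$

with $c^\circ=0$ where $\delta=0$. Let $S^\perp=S-\bar S-(c^\circ q,0)$. Treating functions as multiplication operators, define

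$$
Q=\delta\,(I+K_N\bar c)^{-1}K,\qquad
\nu=(I+Q\alpha^{-1}Q^*)^{-1}(q-Q\bar S). \tag{7}
$$

Both inverses act on $L_2[0,\tau]$. Theorem 1 shows that the efficient score for $\beta_l$ is

$$
S_{\rm eff}=U\big(\sigma^{-2}\{S^\perp+(c^\circ\nu,0)-\alpha^{-1}Q^*\nu\},\ \theta\big). \tag{8}
$$

The efficient information is $\mathcal I_T+\mathcal I_N+\mathcal I_F$, where

$$
\mathcal I_j=E\int Y_j\,\frac{(S_j^\perp)^{\otimes2}}{\sigma_j^2}\,dt\quad(j=N,T),\qquad
\mathcal I_F=E\int(q-Q\bar S)\,\nu^{\mathsf T}dt. \tag{9}
$$

The term $\mathcal I_F$ arises because $\rho$ is determined twice: by the lifetimes in (3), and as the slope of mortality on access in (2).

If $a$ does not depend on $x$, then $\delta=0$ and $\mathcal I_F=0$. The information is then that of the hazard model, except that the waiting-list integrand is multiplied by $\lambda_N/(\lambda_N+a\rho^2)$. So the two bounds can differ even at a law that belongs to both models.

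### 3.2. The estimator

Let the target $\chi$ be either an entry of $\beta_l$ or an average gain $\iint\omega(t,x)\gamma(t,x)\,dt\,dx$, with a known bounded weight $\omega$.

Let $\mathcal F$ be the class of smooth index pairs $f=\eta'\circ\beta'$ allowed by C1 and C3. Here $\eta'\circ\beta'$ means $\eta'$ evaluated at $v=\beta'^{\mathsf T}x$. Writing $\partial_u$ for the gradient in $x_u$, the directions in which $f$ can move are

$$
\mathcal G_f=\{g\in\mathbb L:\ g=g^0\circ\beta'+x_l^{\mathsf T}b\,\partial_uf\ \text{ for some } g^0 \text{ and } b\in\mathbb R^{(p-d)\times d}\}.
$$

Let $\Pi_f$ be the orthogonal projection onto this closed space. Let $\kappa_f\in\mathcal G_f$ represent the derivative of the target. That is, $\langle\kappa_f,g\rangle$ equals the relevant entry of $b$, or $\iint\omega\,\dot\gamma_fg$.

Put $D_fg=(g_N+a\dot\rho_fg,\ g_T)$ and $R=p_Xy$, where $p_X$ is the covariate density. We omit the subscript $f$ when $f=\theta$. The efficient weights for $\chi$ are

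$$
\psi_0=\sigma^{-2}D\,(\Pi D^*R\sigma^{-2}D\Pi+I-\Pi)^{-1}\kappa. \tag{10}
$$

Let $\ell=\log n$. Split the sample into $n_1=\lfloor n/\ell\rfloor$ and $n_2=n-n_1$ patients, and let $A$ be the fixed positive pair in Lemma 1.

**First**, with $\mathbb P_1$ the average over the first subsample, choose $\tilde\theta=\tilde\eta\circ\tilde\beta$ to minimize over $f\in\mathcal F$

$$
\sup_{f'\in\mathcal F}\big[\mathbb P_1U\{A(f'-f),f\}-\|f'-f\|^2\big]. \tag{11}
$$

Let $\tilde\chi$ be the resulting value of the target.

**Second**, estimate $R$ and $aR_N$ by histograms of person-time and of transplants in the same subsample, with cells of side $1/\ell$. These give $\tilde R$, $\tilde a$ and, through (2), $\tilde\sigma^2$. Clip each to the positive bounds implied by C1–C3. Substitute them and $\tilde\theta$ in (10), and clip the result to $[-\ell,\ell]$ to obtain $\tilde\psi$.

**Third**, adjust these weights sequentially. Let $\mathcal H$ be the Hilbert space of $h=(b,g^0)$, where $g^0$ lies in the Sobolev space $H^s$ over the time domains and $v\in\tilde\beta^{\mathsf T}\mathcal X$, with $s=\lfloor d/2\rfloor+2$. Put

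$$
Jh=g^0\circ\tilde\beta+x_l^{\mathsf T}b\,\partial_u\tilde\theta,\qquad
\dot U(\psi,g)=\int\psi_N(Y_Ng_N\,dt+\dot\rho_{\tilde\theta}g\,dN_W)+\int\psi_TY_Tg_T\,dt.
$$

Start from $h_0=0$. For patients $i=1,\dots,n_2$ of the second subsample, set

$$
g_i=Jh_{i-1},\quad
\phi_i(x)=\min(1,\ell^2/|g_i|_x),\quad
\psi_i=\tilde\psi-\phi_iAg_i,\quad
h_i=h_{i-1}+\xi_i/\ell. \tag{12}
$$

Here $\xi_i\in\mathcal H$ represents the functional $h\mapsto\dot U_i(\psi_i,Jh)-\langle\kappa_{\tilde\theta},Jh\rangle$. The estimator is

$$
\hat\chi=\tilde\chi+n_2^{-1}\sum_{i=1}^{n_2}U_i(\psi_i,\tilde\theta). \tag{13}
$$

Set $\hat\chi=\tilde\chi$ if $\kappa_{\tilde\theta}$ is undefined, an event whose probability tends to zero.

Each $\psi_i$ uses only earlier patients, so the noise in (13) is a martingale. The first-order effect of the error in $\tilde\theta$ telescopes through (12). For this reason $\tilde a$ may converge arbitrarily slowly.

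## 4. Examples

Take $d=1$, $X$ uniform on $[-1,1]^2$, $\mu=e^v/2$ and $\lambda_T=e^v/3$, and define $\lambda_N$ by (2). Since $\lambda_T<\mu$, we have $\rho>0$ on $[0,\tau)$. In the limit $\tau\to\infty$, $m_N=2e^{-v}$, $m_T=3e^{-v}$ and $\rho=1/2$.

**Example 1.** Let $a=e^v$. In the limit, $\lambda_N=e^v$ and half of the patients are transplanted, about as in the ZMLL cohort. The never-transplant residual life is $e^{-v}$, half the actual expectation. The gain measured against it is twice the gain over remaining on the list.

**Example 2.** Let $a=1+I(x_2>0)$, so that access follows a threshold rule. With $k\equiv1$, the mean (4) is strictly positive. The estimator (13) is efficient despite the jump in $a$. Among patients with equal indices, the difference in waiting-list mortality between the two access groups is exactly $\rho$.

## 5. Discussion

Placing the index restriction on the actual life expectancy makes transplant times informative, yet they can still be left unmodeled. It also changes the role of follow-up. In the hazard model, inference on $\beta$ does not depend on complete follow-up. Here, when access is a smooth index function, incomplete follow-up removes all of the waiting list's information (Theorem 3).

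Theorem 3 also identifies a lifetime contrast from short follow-up when access varies within index levels. This relies on the model holding exactly, and shows how strong the restriction is. The gain $\gamma$ is a predictive contrast under current allocation, and a causal reading needs the usual absence of unmeasured confounding.

Our efficiency result holds at each fixed law, with no claim of uniformity over all transplant rates. We have not studied the computation of (11) or finite-sample performance. Without complete follow-up we give identification results and information bounds, but no estimator.

---

# Supplement

Throughout, $C_0$ denotes a finite constant that may change from line to line.

## S1. Derivation of the model identities

**Proposition 1.** *If the three rates are bounded, then (2) and (3) hold. Conversely, let $f$ be a bounded pair and $a\ge0$ a bounded function, with $f_T\ge0$ and $f_N+a\rho_f\ge0$. The law with transplant rate $a$, $\lambda_N=f_N+a\rho_f$ and $\lambda_T=f_T$ has $\theta=f$. In particular, the model holds if and only if $\theta$ is an index pair.*

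*Proof.* The formula for $m_T$ is standard. Conditioning on the first event after $t$ gives

$$
m_N(t)=\int_t^\tau e^{-\int_t^r(\lambda_N+a)}\{1+a(r)m_T(r,r)\}\,dr.
$$

Hence, almost everywhere,

$$
\partial_tm_N=-1+(\lambda_N+a)m_N-a\,m_T(t,t), \tag{S1}
$$

which is (2). Both $m_N(t)$ and $m_T(t,t)$ are comparable to $\tau-t$, so $\rho$ and $\mu$ are bounded. Solving $\partial_tm_N=-1+\mu m_N$ with $m_N(\tau)=0$ gives (3).

Conversely, the function built from $f_N$ by (3) solves the linear equation (S1) for the stated rates and vanishes at $\tau$. By uniqueness it equals $m_N$. ∎

We next derive (5). Let $\Xi$ have density proportional to $\exp(-\int_t^rf_N)$ on $t<r<\tau$. Replacing $f$ by $f+g$ multiplies $m_N(t)$ by $E\exp(-\int_t^\Xi g_N)$. Since $\partial_t\log m_N=f_N-1/m_N$, we have $P(\Xi>r)=\exp(-\int_t^r1/m_N)$. The derivative of $\log m_N(t)$ is therefore $-K_Ng_N(t)$. The same argument applies to $m_T(t,t)$. It also shows that both kernels lie in $[0,1]$ and are continuous in $f$ for the supremum norm.

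Put $g^\#(t,x)=\int_t^\tau\{|g_N(r,x)|+|g_T(r,t,x)|\}\,dr$. For $f$ in a bounded set, $|\dot\rho_fg|\le C_0g^\#$ for all $g\in\mathbb L$. If $g$ also lies in a bounded set, Taylor expansion of the exponential gives

$$
|\rho_{f+g}-\rho_f|\le C_0g^\#,\qquad
|\rho_{f+g}-\rho_f-\dot\rho_fg|\le C_0(g^\#)^2. \tag{S2}
$$

The same bounds hold for $\gamma_f$, with $\dot\gamma_fg=m_NK_Ng_N-m_T(t,t)K_Tg_T$.

## S2. Conditions and asymptotic results

**C1** (*covariates*). The set $\mathcal X$ is compact and convex with nonempty interior, and $1/B\le p_X\le B$ on it. The matrix $\beta_l$ is interior to a compact set $\mathcal B$.

**C2** (*rates and censoring*). On $[0,\tau]$, the rates $a$, $\lambda_N$ and $\lambda_T$ lie in $[1/B,B]$. Also $P(C\ge\tau\mid X)\ge1/B$.

**C3** (*smoothness*). We have $\theta=\eta\circ\beta$, where $\eta$ is defined for $v$ in a fixed ball containing $\beta'^{\mathsf T}\mathcal X$ for every $\beta'_l\in\mathcal B$. All derivatives of $\eta$ of orders $0$ to $s=\lfloor d/2\rfloor+2$ are bounded by $B$ and are $B$-Lipschitz.

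**C4** (*minimal dimension*). The values of $\partial_v\mu$ and $\partial_v\lambda_T$ on the support together span $\mathbb R^d$.

The statistical model consists of the laws satisfying C1–C4 for some $B$. The estimator uses $d$, $\mathcal X$, $\mathcal B$ and a valid $B$. Condition C3 concerns only the mean residual life functions. The conditions bound $R$ and $\sigma^2$ away from zero and infinity.

**Theorem 1.** *Under C1–C4, the efficient score for $\beta_l$ is (8). Its covariance is $\mathcal I_T+\mathcal I_N+\mathcal I_F$, which is positive definite. The efficient influence function of $\chi$ is $U(\psi_0,\theta)$.*

**Theorem 2.** *Under C1–C4, $\|\tilde\theta-\theta\|=O_p\{n_1^{-(s+1)/(2s+d+4)}\}$, and*

$$
\hat\chi-\chi=n^{-1}\sum_{i=1}^nU_i(\psi_0,\theta)+o_p(n^{-1/2}),
$$

*where the sum is over all patients. Thus $\hat\chi$ is regular and efficient. Applying (13) to each entry of $\beta_l$ gives*

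$$
\sqrt n\operatorname{vec}(\hat\beta_l-\beta_l)\to N\{0,(\mathcal I_T+\mathcal I_N+\mathcal I_F)^{-1}\}
$$

*in distribution.*

## S3. Proofs of Theorems 1 and 2

### S3.1. Two lemmas

**Lemma 1.** *For each $M<\infty$ there is a positive pair $A=(L_1e^{L_2t},L_3)$, depending only on $M$, $B$ and $\tau$, with the following property. For every $x$, every pair $g$ with $|g|_x<\infty$, and every function $z$ with $|z|\le Mg^\#$,*

$$
\int R_NA_Ng_N(g_N+z)\,dt+\iint R_TA_Tg_T^2\,dt\,dw\ \ge\ 2|g|_x^2 .
$$

*Proof.* Let $r_-\le R\le r_+$. Young's convolution inequality, with kernel $e^{-L(r-t)/2}$ on $r>t$, gives

$$
\int e^{Lt}|g_N(t)|\int_t^\tau|g_N(r)|\,dr\,dt\le\frac2L\int e^{Lt}g_N^2\,dt .
$$

Take $L=4Mr_+/r_-$. Bounding the cross term with $g_T$ by the Cauchy–Schwarz and arithmetic–geometric mean inequalities, we obtain

$$
\int R_Ne^{Lt}g_N(g_N+z)\,dt\ge\frac{r_-}4\int g_N^2\,dt-C_0\iint g_T^2\,dt\,dw .
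$$

Choose $L_1=8/r_-$, $L_2=L$ and $L_3=(2+L_1C_0)/r_-$. ∎

Fix $M$ to be $B$ times the constant in Section S1 for the class $\mathcal F$. By the Cauchy–Schwarz inequality, Lemma 1 gives

$$
\|g\|\le C_0\|D_fg\|\qquad(f\in\mathcal F). \tag{S3}
$$

This remains true when $a$ is replaced in $D_f$ by any function bounded by $B$.

**Lemma 2.** *Let $f=\eta'\circ\beta'\in\mathcal F$.*

*(a) $|\beta'-\beta|\le C_0\|f-\theta\|$.*

*(b) If $\|f-\theta\|$ is small enough, each $g\in\mathcal G_f$ determines its matrix $b$, and $|b|\le C_0\|g\|$. Moreover, $\|\kappa_f\|_\infty\le C_0$, and $\|\Pi_fg\|_\infty\le C_0\|g\|_\infty$ for every bounded pair $g$.*

*(c) As $\|f-\theta\|\to0$, $\Pi_f\to\Pi$ strongly and $\|\kappa_f-\kappa\|\to0$.*

*Proof.* By C4 there are smooth pairs $\varphi_1,\dots,\varphi_d$, compactly supported in the interior, such that the matrix $\Phi_f$ with columns

$$
\langle\varphi_j,\partial_uf\rangle=-\langle\partial_u\varphi_j,f\rangle
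$$

is invertible at $f=\theta$. It is then invertible nearby, with bounded inverse.

The operator $\nabla'=\partial_{x_l}-\beta_l'\partial_u$ differentiates along the level sets of $\beta'^{\mathsf T}x$. In the sense of distributions,

$$
\nabla'(\theta-f)=(\beta_l-\beta_l')\,\partial_u\theta,\qquad
\nabla'g=b\,\partial_uf\quad(g\in\mathcal G_f). \tag{S4}
$$

Integrating against the $\varphi_j$ gives

$$
(\beta_l-\beta_l')\Phi_\theta=-[\langle\nabla'\varphi_j,\theta-f\rangle]_j,\qquad
b\,\Phi_f=-[\langle\nabla'\varphi_j,g\rangle]_j .
$$

This proves (a) and the bound on $b$. It also represents each entry of $b$ by a uniformly bounded pair that converges as $f\to\theta$. The functional $\iint\omega\dot\gamma_fg$ has such a representer by Section S1, because convergence in $\mathbb L$ within $\mathcal F$ implies convergence in $C^1$. In either case $\kappa_f$ is the image of that representer under $\Pi_f$.

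Let $\Pi_f^0$ average over the level sets of $\beta'^{\mathsf T}x$. It is a contraction in the supremum norm. The operator $\Pi_f-\Pi_f^0$ projects onto the pairs $(I-\Pi_f^0)(x_l^{\mathsf T}b\,\partial_uf)$. These have supremum norm at most $C_0|b|$ and $\mathbb L$ norm at least $|b|/C_0$. This completes (b).

For (c), the elements of $\mathcal G$ with polynomial $g^0$ are dense in $\mathcal G$, and each is a limit of elements of $\mathcal G_f$. Hence $\Pi_fg\to g$ for $g\in\mathcal G$.

Now let $g\perp\mathcal G$. By (b) and (S4), every weak limit point $g_\infty$ of $\Pi_fg$ satisfies $(\partial_{x_l}-\beta_l\partial_u)g_\infty=b\,\partial_u\theta$ for some $b$. The level sets are convex, so $g_\infty\in\mathcal G$. Therefore $\|\Pi_fg\|^2=\langle g,\Pi_fg\rangle\to0$. Strong convergence of $\Pi_f$, and with it convergence of $\kappa_f$, follows. ∎

### S3.2. Proof of Theorem 1

Let $M_N$, $M_W$ and $M_T$ be the mutually orthogonal martingales of the three counting processes. By (2),

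$$
U(\psi,\theta)=\int\psi_N(dM_N-\rho\,dM_W)+\int\psi_T\,dM_T,\qquad
E\{U(\psi,\theta)U(\psi',\theta)\}=\langle R\sigma^2\psi,\psi'\rangle .
$$

These variables are orthogonal to all integrals against $dM^\perp=\rho\,dM_N/\lambda_N+dM_W/a$. They have mean zero under every law of $(X,C)$, so they are also orthogonal to the scores for that law.

Consider the submodel $(\beta_l+\epsilon b,\ \eta+\epsilon g^0,\ a+\epsilon k)$, with $g^0$ polynomial, $k$ bounded and $\lambda_N$ given by (2). Proposition 1 shows that it lies in the model for small $\epsilon$. Its log likelihood is differentiable in $\epsilon$, uniformly in the observation. With $g=g^0\circ\beta+x_l^{\mathsf T}b\,\partial_u\theta$, its score is

$$
\int\frac{(Dg)_N+\rho k}{\lambda_N}\,dM_N+\int\frac ka\,dM_W+\int\frac{g_T}{\lambda_T}\,dM_T
=U(Dg/\sigma^2,\theta)+\int\Big\{k+\frac{a\rho(Dg)_N}{\sigma_N^2}\Big\}dM^\perp. \tag{S5}
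$$

Since $k$ is free, the closed tangent space is the orthogonal sum of three spaces: $\{U(Dg/\sigma^2,\theta):g\in\mathcal G\}$, the integrals against $M^\perp$, and the scores for $(X,C)$.

By (S3), the inverse in (10) exists. It gives $\psi_0=Dg_0/\sigma^2$ for some $g_0\in\mathcal G$, and

$$
\Pi D^*R\psi_0=\kappa. \tag{S6}
$$

So $U(\psi_0,\theta)$ lies in the tangent space, and its covariance with (S5) is $\langle\kappa,g\rangle$, the derivative of $\chi$. It is therefore the efficient influence function.

For the efficient score, work with one entry of $\beta_l$ at a time. By the chain rule, the corresponding entry of $S$ is $D(x_l^{\mathsf T}b\,\partial_u\theta)$. We must minimize $\langle R\sigma^{-2}(S-Dg),S-Dg\rangle$ over index pairs $g$, and this can be done separately for each $v$.

Put $G=g+(\bar c\,Kg,0)$, so that $KG=(I+K_N\bar c)Kg$. The Volterra operator $K_N\bar c$ has a bounded kernel. Its Neumann series shows that $I+K_N\bar c$ has an inverse bounded uniformly in $v$. Thus $g\mapsto G$ is a bijection of index pairs, and $Dg=G+(c^\circ QG,0)$. Consequently,

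$$
S-Dg=S^\perp+(\bar S-G)+\big(c^\circ(q-QG),0\big).
$$

Given $V=v$, the three terms are orthogonal for the weight $y/\sigma^2$. Also $q-QG=0$ wherever $\delta=0$. It remains to minimize

$$
\int\alpha(\bar S-G)^2+\int(q-QG)^2 ,
$$

where the first integral runs over both states. With $\nu=q-QG$, the normal equation is $G-\bar S=\alpha^{-1}Q^*\nu$. This gives (7) and (8).

The minimum is $\int(Q^*\nu)^2/\alpha+\int\nu^2=\int(q-Q\bar S)\nu$. The same calculation applies to linear combinations of entries, which gives (9). Positive definiteness follows from (S3) and the bound $|b|\le C_0\|g\|$. ∎

### S3.3. Proof of Theorem 2

*Step 1: the preliminary estimator.* We use the following consequence of van de Geer (2000, Lemma 5.13). Suppose a uniformly bounded class contains zero and has bracketing entropy $O(\epsilon^{-\varkappa})$, with $0<\varkappa<2$. Put $r=n_1^{-1/(2+\varkappa)}$. Then, uniformly over the class,

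$$
|(\mathbb P_1-P)F|\le O_p(1)\{r\|F\|_{L_2(P)}+r^2\}.
$$

By C3, $\mathcal F$ has supremum-norm entropy $O(\epsilon^{-\varkappa})$ with $\varkappa=(d+2)/(s+1)<2$. The variables $U\{A(f'-f),f\}$ are bounded and Lipschitz in $(f,f')$ for that norm. Their $L_2(P)$ norms are at most $C_0\|f'-f\|$. The bound therefore applies to them.

At $f=\theta$ these variables have mean zero, so (11) is $O_p(r^2)$. At $f=\tilde\theta$, take $f'=\theta$ and write $\Delta=\theta-\tilde\theta$. The population mean is

$$
\big\langle RA\Delta,\ (\Delta_N+a(\rho-\rho_{\tilde\theta}),\ \Delta_T)\big\rangle\ \ge\ 2\|\Delta\|^2
$$

by (S2) and Lemma 1. Hence $\|\Delta\|^2\le O_p(1)(r\|\Delta\|+r^2)$. This gives $\|\Delta\|=O_p(r)$, the first claim.

The pair $\Delta$ is bounded in $W^{s+1,\infty}$ on fixed convex domains. Sobolev interpolation (Adams and Fournier, 2003, Chapter 5) gives $\|\Delta\|_{H^1}\le C_0\|\Delta\|^{s/(s+1)}$. Because $2s>d+2$,

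$$
\ell^2\|\Delta\|\,\|\Delta\|_{H^1}=O_p\{\ell^2n_1^{-(2s+1)/(2s+d+4)}\}=o_p(n^{-1/2}). \tag{S7}
$$

Let $h^\dagger=(\beta_l-\tilde\beta_l,\ \eta-\tilde\eta)\in\mathcal H$. Taylor expansion gives

$$
\Delta-Jh^\dagger=x_l^{\mathsf T}(\beta_l-\tilde\beta_l)\,\partial_u\Delta+O(|\beta-\tilde\beta|^2).
$$

By Lemma 2(a),

$$
\|\Delta-Jh^\dagger\|\le C_0\|\Delta\|\,\|\Delta\|_{H^1}. \tag{S8}
$$

The pair $(\eta-\tilde\eta)\circ\tilde\beta$ has norm $O_p(r)$ and is bounded in $W^{s+1,\infty}$. By interpolation its $C^s$ norm is $O_p(n^{-\varepsilon})$ for some $\varepsilon>0$. Its derivatives in $x_u$ are the derivatives of $\eta-\tilde\eta$ in $v$. Hence

$$
\|h^\dagger\|_{\mathcal H}=O_p(n^{-\varepsilon}). \tag{S9}
$$

*Step 2: the initial weights.* Cell averages of an integrable function converge to it in $L_1$, and the number of cells is only a power of $\ell$. The histograms are therefore $L_1$ consistent. Passing to subsequences, we may assume that, almost surely, $\tilde\theta\to\theta$ uniformly and $\tilde R$, $\tilde a$ and $\tilde\sigma^2$ converge boundedly in measure.

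The corresponding multiplication operators converge strongly, and $\dot\rho_{\tilde\theta}\to\dot\rho$ in operator norm. With Lemma 2(c), the plug-in version of the operator inverted in (10) converges strongly. It is uniformly positive definite by (S3), so its inverse also converges strongly. Clipping at a diverging level preserves convergence in $\mathbb L$. Thus $\|\tilde\psi-\psi_0\|=o_p(1)$.

Using the true $R$ and $a$, define the imbalance

$$
\zeta=\Pi_{\tilde\theta}D_{\tilde\theta}^*R\tilde\psi-\kappa_{\tilde\theta}.
$$

By (S6) and Lemma 2(c), $\|\zeta\|=o_p(1)$. By Lemma 2(b) and the boundedness of the kernels, $\|\zeta\|_\infty\le C_0\ell$ with probability tending to one.

*Step 3: the recursion.* Condition on the first subsample. Restrict to an event of probability tending to one on which Lemma 2(b) applies, $\|\tilde\psi\|\le C_0$ and $\sup_x|\zeta|_x\le\ell^2$. Let $E_i$ denote expectation given the patients before $i$, and put $e_i=\int\phi_i(x)|g_i|_x^2\,dx$. By (12),

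$$
\|\psi_i-\tilde\psi\|^2\le C_0e_i,\qquad \sup_x|\psi_i|_x\le C_0\ell^2. \tag{S10}
$$

The domains defining $\mathcal H$ are convex and uniformly bounded, and contain balls of a fixed radius. Their dimension is at most $d+2<2s$. The Sobolev embedding therefore gives $\|Jh\|_\infty\le C_0\|h\|_{\mathcal H}$. So $\xi_i$ exists, and

$$
E_i\|\xi_i\|_{\mathcal H}^2\le C_0(1+\|\psi_i\|^2)\le C_0(1+e_i).
$$

Since $E_i\dot U_i(\psi_i,g)=\langle R\psi_i,D_{\tilde\theta}g\rangle$ and $g_i\in\mathcal G_{\tilde\theta}$,

$$
E_i\langle\xi_i,h_{i-1}\rangle_{\mathcal H}=\langle\zeta,g_i\rangle-\langle R\phi_iAg_i,D_{\tilde\theta}g_i\rangle .
$$

Lemma 1 holds for each $x$, so the subtracted term is at least $2e_i$. For the first term, there are two cases. Where $\phi_i=1$, we have $|\zeta|_x|g_i|_x\le|\zeta|_x^2+|g_i|_x^2$. Elsewhere $|\zeta|_x\le\ell^2=\phi_i|g_i|_x$. Thus $\langle\zeta,g_i\rangle\le\|\zeta\|^2+e_i$, and

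$$
E_i\|h_i\|_{\mathcal H}^2-\|h_{i-1}\|_{\mathcal H}^2\le2\ell^{-1}(\|\zeta\|^2-e_i)+C_0\ell^{-2}(1+e_i).
$$

Summing over $i$ gives, for large $n$ and conditionally on the first subsample,

$$
\ell\,E\|h_{n_2}\|_{\mathcal H}^2+\sum_iEe_i\le n_2(2\|\zeta\|^2+C_0/\ell)=o_p(n). \tag{S11}
$$

*Step 4: the expansion.* From (6),

$$
U_i(\psi_i,\tilde\theta)=U_i(\psi_i,\theta)+\dot U_i(\psi_i,Jh^\dagger)+\dot U_i(\psi_i,\Delta-Jh^\dagger)
+\int\psi_{iN}(\rho-\rho_{\tilde\theta}-\dot\rho_{\tilde\theta}\Delta)\,dN_{Wi}.
$$

By (S8) and (S10), the third term has conditional absolute mean at most $C_0\ell^2\|\Delta\|\|\Delta\|_{H^1}$.

The fourth term obeys the same bound. By (S2), its conditional absolute mean is at most

$$
C_0\iint|\psi_{iN}|(\Delta^\#)^2\,dt\,dx\le C_0\ell^2\int|\Delta|_x\,\sup_t\Delta^\#(t,x)\,dx .
$$

The trace inequality bounds $\sup_t\Delta^\#(t,x)$ by a constant times the $H^1$ norm of $\Delta$ in the time variables. The Cauchy–Schwarz inequality in $x$ then gives the bound.

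By (S2) for $\gamma$ and by (S8), we also have

$$
\chi-\tilde\chi=\langle\kappa_{\tilde\theta},Jh^\dagger\rangle+O(\|\Delta\|\|\Delta\|_{H^1}).
$$

Combine these statements with (S7) and the identity $\sum_i\xi_i=\ell h_{n_2}$ to obtain

$$
\hat\chi-\chi=\frac1{n_2}\sum_iU_i(\psi_i,\theta)+\frac\ell{n_2}\langle h_{n_2},h^\dagger\rangle_{\mathcal H}+o_p(n^{-1/2}).
$$

By (S9) and (S11), the middle term is $O_p\{(\ell/n)^{1/2}n^{-\varepsilon}\}=o_p(n^{-1/2})$.

The variables $U_i(\psi_i-\psi_0,\theta)$ are martingale differences. By (S10), (S11) and Step 2, their sum has conditional variance at most

$$
C_0\Big(n_2\|\tilde\psi-\psi_0\|^2+\sum_iEe_i\Big)=o_p(n).
$$

We may therefore replace $\psi_i$ by $\psi_0$. Since $n_1/n\to0$, the stated expansion follows. An estimator that is asymptotically linear with the efficient influence function is regular and efficient (van der Vaart, 1998, Lemma 25.23). ∎

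## S4. The model without complete follow-up

Replace $T\wedge\tau$ by $T$ in (1), and impose the index model for all $t\ge0$. Observation still stops at $\tau$. Now $\mu$ and $\rho$ refer to unrestricted life. We consider laws that satisfy C1 and C2, have finite mean residual lives, and have $\rho$ bounded and bounded away from $-1$ on $[0,\tau]$.

In part (c) below, efficient information means the covariance of the score for $\beta_l$ after projection off the closed linear span of the nuisance scores. Its inverse is a lower bound for the variance of regular asymptotically linear estimators.

**Theorem 3.**

*(a) Rates on $[0,\tau]$ satisfying C2 arise from such a law if and only if $\lambda_T$ is an index function and $\lambda_N=\mu+a\rho$ for bounded index functions $\mu$ and $\rho$ with $\inf\rho>-1$. Every such $\rho$ is the relative gain of some law with these rates.*

*(b) Given $\beta$, at almost every $(t,v)$ where $\operatorname{var}\{a(t,X)\mid V=v\}>0$,*

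$$
\frac{m_T(t,t,x)}{m_N(t,x)}=1+\frac{\operatorname{cov}\{\lambda_N(t,X),a(t,X)\mid V=v\}}{\operatorname{var}\{a(t,X)\mid V=v\}} .
$$

*On the set where the variance is zero, every index function bounded away from zero and infinity is a possible value of this ratio.*

*(c) Restrict the model to laws whose $\mu$, $\rho$ and $\lambda_T$ are smooth as in C3 and whose gradients $\partial_v\lambda_T$ span $\mathbb R^d$. If the variance in (b) is positive almost everywhere, the efficient information for $\beta_l$ is $\mathcal I_T+\mathcal I_N$. If $a$ is an index function that is smooth as in C3, it is $\mathcal I_T$.*

*Proof.* (a) Equation (S1) holds whatever the terminal values at $\tau$, which proves necessity. For sufficiency, define

$$
m_N(t)=\int_t^\tau e^{-\int_t^r\mu}\,dr+Le^{-\int_t^\tau\mu}.
$$

Choose the constant $L$ so large that $(1+\rho)m_N>\tau$ throughout. Then

$$
L_T(w)=e^{\int_w^\tau\lambda_T}\Big[\{1+\rho(w)\}m_N(w)-\int_w^\tau e^{-\int_w^r\lambda_T}\,dr\Big]
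$$

is a positive index function.

After $\tau$, allow no further transplants. Give waiting patients exponential residual lives with mean $L$, and give patients transplanted at $w$ exponential residual lives with mean $L_T(w)$. Then $m_T(w,w)=\{1+\rho(w)\}m_N(w)$. The displayed $m_N$ solves (S1) with terminal value $L$, so it is the actual mean residual life. This law has the required rates and relative gain.

(b) Taking the conditional covariance of (2) with $a$ gives the formula. For the second statement, let $\rho'$ be a bounded index function with $\inf\rho'>-1$ that equals $\rho$ wherever the variance is positive. Then $\mu'=\mu+a(\rho-\rho')$ is an index function and $\lambda_N=\mu'+a\rho'$. Part (a) now applies.

(c) The spanning condition identifies $\beta$, as in Lemma 2(a). By (a), the functions $\mu$, $\rho$, $\lambda_T$ and $a$ can be perturbed separately.

In the first case the representation (2) is unique by (b). The nuisance scores are given by (S5), with $Dg$ replaced by $(g_N+az,\ g_T)$ for unrelated index functions $g_N$, $z$ and $g_T$. The projection is therefore a weighted regression at each time and index value: on $(1,a)$ before transplant, and on $1$ afterward. Its residual is $S^\perp$, which gives $\mathcal I_T+\mathcal I_N$.

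In the second case, $(\mu-\varepsilon a,\ \rho+\varepsilon)$ is another admissible representation of the same observed law, for any $\varepsilon>0$. Perturb $a$ in a bounded direction $k(t,x)$ under each of the two representations. The two nuisance scores differ by $\varepsilon\int(k/\lambda_N)\,dM_N$. Together with the integrals against $M^\perp$, these differences generate all square-integrable integrals of functions of $(t,X)$ against $M_N$ and $M_W$. The projection thus removes the whole waiting-list part of the score. What remains is $\int(S_T^\perp/\lambda_T)\,dM_T$, whose covariance is $\mathcal I_T$. ∎
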